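# The Price of Separating Prediction from Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In contextual stochastic optimization, one can train with the cost function in hand, or one can forecast the distribution of the uncertain variables first and optimize afterwards. We determine how much the second approach must lose in nonlinear problems that satisfy standard second-order conditions. With $m$ uncertain variables, $d$ decision variables and $n$ observations, the loss is an additive regret of exact order $n^{-2/(2+m+d)}$, however many covariates there are. A single forecast attains this bound simultaneously for all Lipschitz semiconvex costs and all convex feasible sets, even when the conditional distribution cannot be estimated. No forecast does better, even when every optimal decision simply copies a covariate. Consequently, if each optimal decision is a Lipschitz function of $s$ covariates, integrating prediction and optimization improves the minimax rate if and only if $s<m+d$. Forests pay far more. We exhibit problems with one uncertain variable on which one decision-aware split has regret $\tilde O(1/n)$, while every forest grown without the cost has worst-case regret at least $1/\mathrm{polylog}(n)$.

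## 1. Introduction

Contextual stochastic optimization (CSO) asks for the decision
$$
z^*(x)\in\arg\min_{z\in\mathcal Z} f(z,x),\qquad f(z,x)=\mathbb E[c(z;Y)\mid X=x]. \tag{1}
$$
Here $X\in[0,1]^p$ holds the covariates, $Y\in[0,1]^m$ the uncertain variables, and $\mathcal Z\subseteq[0,1]^d$ is the feasible set. The law $P$ of $(X,Y)$ is unknown, and we observe $n$ independent draws from it.

Many methods for (1) produce a *forecast* $q(x)$, a distribution for $Y$, and then decide by
$$
\hat z(x)\in\arg\min_{z\in\mathcal Z} c(z;q(x)),\qquad c(z;q)=\int c(z;y)\,dq(y). \tag{2}
$$
A forest policy is the case
$$
q(x)=\frac1T\sum_{j=1}^T q_j(x), \tag{3}
$$
where $q_j(x)$ is the empirical distribution of the outcomes in the leaf of tree $j$ that contains $x$.

Bertsimas and Kallus (2020) grow the trees to predict $Y$. Kallus and Mao (2023) grow them to minimize the cost, and their experiments show that this helps. They argue that in nonlinear problems, a method that ignores the cost is left to learn the entire conditional distribution. Their asymptotic optimality theorem, however, does not depend on the splitting criterion, so it cannot compare the two approaches. We ask:

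<center><b><i>How much regret is unavoidable when the forecast is built without knowing the optimization problem?</i></b></center>

Call a method *separated* if its forecast does not depend on $(c,\mathcal Z)$, and *integrated* if it may use $(c,\mathcal Z)$ freely. The table gives the answer when each optimal decision is a Lipschitz function of $s$ unknown covariates. Nothing else about the dependence of $Y$ on $X$ needs to be smooth or sparse.

| Methods | Best worst-case regret, for $\log^3n\le p\le e^{n^{1/3}}$ |
|---|---|
| Integrated | $\Theta(n^{-2/(2+s)})$ |
| Separated | $\Theta(n^{-2/(2+\max\{s,\,m+d\})})$ |
| Separated forests, with any splitting rule | $\Omega((\log n)^{-16})$ |

The first row is the familiar nonparametric rate. The other two rows are our main contributions.

Section 2 states the comparison for general policy classes. Section 3 converts integrated policies for many problems into one forecast that serves them all. For a family of problems with $k$ parameters, this costs only $k\log n/n$, up to a constant factor. Section 4 proves the matching lower bound for all separated methods, and Section 5 treats forests. Section 6 discusses related work and Section 7 concludes. All proofs are in the appendix.

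### 1.1. Running Examples

We use three examples from Kallus and Mao (2023), with all variables scaled to $[0,1]$.

**Example 1 (Multi-Item Newsvendor).** Here $d=m$ and $c(z;y)=\sum_l\max\{\alpha_l(z_l-y_l),\beta_l(y_l-z_l)\}$, possibly with a capacity constraint on $\sum_l z_l$.

**Example 2 (Variance-Based Portfolio).** Here $d=m+1$, the weights $z_{1:m}$ lie in the simplex, and $c(z;y)=(y^\top z_{1:m}-z_d)^2-\rho\, y^\top z_{1:m}$.

**Example 3 (CVaR-Based Portfolio).** With the same variables, $c(z;y)=\alpha^{-1}\max\{z_d-y^\top z_{1:m},0\}-z_d$.

## 2. The Minimax Comparison

We write $|\cdot|$ for the Euclidean norm. Fix constants $\mu\in(0,1/4]$ and $L\ge L_0$, where $L_0$ depends only on $(m,d)$ and matters only for the lower bounds. The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide constants that depend on $m,d,L,\mu$, and on $s$ where it appears. These constants never depend on $n$, $p$, $P$ or the problem. We assume $n\ge2$.

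### 2.1. Problems and Regularity

A *problem* is a pair $\theta=(c,\mathcal Z)$ that satisfies the following.

**Assumption 1 (Costs and Constraints).** The set $\mathcal Z\subseteq[0,1]^d$ is nonempty, closed and convex. On $[0,1]^{d+m}$, the cost is $L$-Lipschitz and bounded by $L$, and $c(z;y)+L(|z|^2+|y|^2)$ is convex.

For large enough $L$, this covers Lipschitz jointly convex costs, costs with Lipschitz gradient, and finite maxima of these. In particular it covers Examples 1–3.

A problem is *regular under $P$* if it also satisfies the next assumption. Write $r(z,x)=f(z,x)-f(z^*(x),x)$.

**Assumption 2 (Second-Order Conditions).** For almost every $x$, $f(\cdot,x)$ is differentiable at $z^*(x)$ with gradient $g(x)$, and for all $z\in\mathcal Z$,
$$
r(z,x)\ge\mu|z-z^*(x)|^2,\qquad \big|r(z,x)-\langle g(x),z-z^*(x)\rangle\big|\le L|z-z^*(x)|^2 .
$$

This is a version, uniform in $x$, of the smoothness and second-order sufficiency conditions in Theorems 1 and 4 of Kallus and Mao (2023). The cost itself may have kinks, and constraints may bind. The assumption holds in Example 1 when the conditional demand densities are bounded above and away from zero. It holds in Example 2 when $\mathrm{Var}(Y\mid X)$ is uniformly positive definite. It holds in Example 3 when, uniformly in $x$, the conditional objective has a bounded Hessian and is strongly convex on $\mathcal Z$ near its minimizer.

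We measure the complexity of the optimal policy through
$$
u^*(x)=z^*(x)-g(x),\qquad\text{which satisfies}\qquad z^*(x)=\mathrm{Proj}_{\mathcal Z}\,u^*(x).
$$
When no constraint binds, $u^*=z^*$. Otherwise $u^*$ also records the shadow prices. Its coordinates lie in $[-L-1,L+1]$.

### 2.2. The Main Result

The regret of a policy $\pi$ is $\mathrm{Reg}_\theta(\pi)=\mathbb E\,r(\pi(X),X)$. The regret $\mathrm{Reg}_\theta(q)$ of a forecast is that of (2), with ties broken in the worst way. Our lower bounds involve no ties.

Let $\mathcal U$ be a class of maps $[0,1]^p\to[-L-1,L+1]^d$. Let $\mathcal P(\mathcal U)$ contain all pairs $(P,\theta)$ such that $\theta$ is regular under $P$ and $u^*$ agrees almost surely with a member of $\mathcal U$. Define
$$
\mathrm{Int}_n(\mathcal U)=\inf_{\hat\pi}\sup_{\mathcal P(\mathcal U)}\mathbb E\,\mathrm{Reg}_\theta(\hat\pi),\qquad
\mathrm{Sep}_n(\mathcal U)=\inf_{\hat q}\sup_{\mathcal P(\mathcal U)}\mathbb E\,\mathrm{Reg}_\theta(\hat q).
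$$
The policy $\hat\pi$ may depend on the data and on $\theta$. The forecast $\hat q$ may depend on the data but not on $\theta$. Both may be randomized and may use $\mathcal U$.

Let $N(\mathcal U,\varepsilon)$ be the smallest size of an $\varepsilon$-net of $\mathcal U$ in the supremum norm. The usual entropy rate is
$$
e_n(\mathcal U)=\inf_{\varepsilon>0}\Big\{\varepsilon^2+\frac{1+\log N(\mathcal U,\varepsilon)}n\Big\}.
$$
A *coordinate selection* is a map $x\mapsto(x_{j_1},\dots,x_{j_d})$, with repeated indices allowed.

**Theorem 1 (The Price of Separation).** *Suppose $p\ge m+d$ and $\mathcal U$ contains all coordinate selections. Then $\mathrm{Int}_n(\mathcal U)\lesssim e_n(\mathcal U)$, and*
$$
\mathrm{Int}_n(\mathcal U)+n^{-2/(2+m+d)}\;\lesssim\;\mathrm{Sep}_n(\mathcal U)\;\lesssim\;e_n(\mathcal U)+n^{-2/(2+m+d)} .
$$

Thus $\mathrm{Sep}_n\asymp\mathrm{Int}_n+n^{-2/(2+m+d)}$ whenever the entropy rate is the minimax rate. The same holds whenever the entropy rate is at most $n^{-2/(2+m+d)}$, as it is for sparse linear policies with $p$ polynomial in $n$.

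Let $\mathcal U_s$ be the class in which each coordinate is an $L$-Lipschitz function of at most $s$ covariates.

**Corollary 1.** *If $s\ge1$ and $\max\{s,m+d\}\le p\le e^{n^{1/3}}$, then*
$$
\mathrm{Int}_n(\mathcal U_s)\asymp n^{-2/(2+s)},\qquad \mathrm{Sep}_n(\mathcal U_s)\asymp n^{-2/(2+\max\{s,\,m+d\})}.
$$

In $\mathcal P(\mathcal U_s)$, the features of $Y\mid X$ that leave $u^*$ unchanged can be arbitrary measurable functions of $X$. So the conditional distribution cannot be estimated uniformly over this class, and the optimal separated method succeeds without estimating it.

## 3. One Forecast for All Problems

The natural first attempt is to fit an integrated forecast for each of many problems and average the results. This fails because each problem is then served mostly by forecasts meant for the others. Instead, we let each problem bet against the forecast, and we choose the forecast so that the bettors cannot profit.

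### 3.1. Forecasts That Pass Tests

Fix a finite scenario set $\mathcal S\subset[0,1]^m$, and let $\bar Y$ be a scenario nearest to $Y$. A *test* is a function $\ell(x,q,y)\in[-B,B]$, defined for distributions $q$ on $\mathcal S$ and for $y\in\mathcal S$, such that
$$
\sum_{y\in\mathcal S}q(y)\,\ell(x,q,y)\le0\quad\text{for all }x,q. \tag{4}
$$
A test is therefore a bet that is unprofitable if the forecast is right.

**Algorithm 1.** The inputs are a finite set $\mathcal T$ of tests and a step size $\eta\le1/(2B)$. Set $J=\lceil n^2\log|\mathcal S|\rceil+1$ and $W_0(\ell)=1$ for every test. For $t=1,\dots,n$:

1. Let $V_t$ be the average of the tests with weights proportional to $W_{t-1}$.
2. For any $x$, let $q_t^1(x)$ be uniform on $\mathcal S$, and define
$$
q_t^{j+1}(x)(y)\;\propto\;q_t^{j}(x)(y)\Big(1+\frac{V_t(x,q_t^j(x),y)}{Bn}\Big).
$$
3. Draw $j_t$ uniformly from $\{1,\dots,J\}$, and set $W_t(\ell)=W_{t-1}(\ell)\big(1+\eta\,\ell(X_t,q_t^{j_t}(X_t),\bar Y_t)\big)$.

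Return $\hat q=q_t^{j_t}$ for a uniformly random $t$.

**Lemma 1.** *Let $(X,Y)$ be a fresh draw, and let $a_\ell=\eta n\,\mathbb E[\ell-\eta\ell^2]$, with $\ell$ evaluated at $(X,\hat q(X),\bar Y)$. Then $\sum_{\ell\in\mathcal T}e^{a_\ell}\le e|\mathcal T|$.*

This is a defensive forecasting argument (Vovk et al. 2005), combined with the second-order update of Cesa-Bianchi et al. (2007).

### 3.2. Tests from Optimization Problems

Define the distance between problems $(c,\mathcal Z)$ and $(c',\mathcal Z')$ as the larger of $\|c-c'\|_\infty$ and the Hausdorff distance between $\mathcal Z$ and $\mathcal Z'$.

Fix a resolution $\nu\in(0,1]$ and problems $\theta_k=(c_k,\mathcal Z_k)$ for $k=1,\dots,N$. For each $k$, fix a nonempty list $\Pi_k$ of at most $M$ policies with values in $\mathcal Z_k$. The lists and the scenario set may be computed from independent data, on which we then condition.

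For $\theta_k$ itself, it would be enough to bet that a listed policy beats the decision (2). But we also want to serve every problem near $\theta_k$. The forecast objective can be flat, so a small change in the problem can move its minimizer a long way. Moreover, when a constraint binds, even a short move has a first-order cost, in a direction that we do not know. We therefore control all near-minimizers at once.

Let $\mathcal Z_k^\nu$ be a finite $\nu$-net of $\mathcal Z_k$, and set
$$
A_k(q)=\Big\{z\in\mathcal Z_k^\nu:\ c_k(z;q)\le\min_{\mathcal Z_k}c_k(\cdot\,;q)+(3L+2)\nu\Big\}.
$$
This set is nonempty. Choose points $v_{k,0}(q),\dots,v_{k,d}(q)\in A_k(q)$ that span a simplex of largest volume within the affine hull of $A_k(q)$. If that hull has dimension below $d$, repeat a vertex. Our tests are
$$
\ell_{k,\pi,i}(x,q,y)=c_k(v_{k,i}(q);y)-c_k(\pi(x);y)-(3L+2)\nu,\qquad \pi\in\Pi_k,\quad 0\le i\le d. \tag{5}
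$$
They satisfy (4) with $B=L\sqrt d+3L+2$. We run Algorithm 1 on them with $\eta=\min\{1/(2B),\,\mu/(8L^2)\}$.

**Theorem 2 (From Policies to One Forecast).** *For every $P$ there are numbers $t_1,\dots,t_N$ with $\sum_ke^{t_k}\le N$ such that the following holds. If $\theta$ is regular under $P$ and within distance $\nu$ of $\theta_k$, then*
$$
\mathbb E\,\mathrm{Reg}_\theta(\hat q)\;\lesssim\;\min_{\pi\in\Pi_k}\mathrm{Reg}_{\theta_k}(\pi)+\nu+\mathbb E|Y-\bar Y|+\frac{1+\log M+\max\{t_k,0\}}n .
$$
*In particular, $t_k\le\log N$ for every $k$.*

The set of all problems has a $\nu$-net with $\log N\lesssim\nu^{-(m+d)/2}$ (Lemma 3). Balancing $\nu$ against $(\log N)/n$ gives the exponent in Theorem 1. The complexities of the policies and of the problems add, which explains the maximum in Corollary 1.

### 3.3. Matching an Arbitrary Integrated Method

Take any integrated method, such as StochOptForest, and train it on a separate sample. Let $R_\nu(\theta)$ be the supremum of its expected regret under $P$ over the problems within distance $\nu$ of $\theta$.

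**Corollary 2.** *In each case below, one separated method satisfies the stated bound for the problems that are regular under $P$.*

1. *For all problems, $\mathbb E\,\mathrm{Reg}_\theta(\hat q)\lesssim R_\nu(\theta)+\nu$, where $\nu=n^{-2/(2+m+d)}$.*
2. *For a family of problems that is an $L$-Lipschitz image of $([0,1]^k,\|\cdot\|_\infty)$, $\mathbb E\,\mathrm{Reg}_\theta(\hat q)\lesssim R_{1/n}(\theta)+k\log n/n$.*
3. *For any $N$ problems with given policies $\pi_\theta$, and any $t\ge0$, $\mathbb E\,\mathrm{Reg}_\theta(\hat q)\lesssim\mathrm{Reg}_\theta(\pi_\theta)+(1+t)/n$, with at most $e^{-t}N$ exceptions.*

Part 3 shows that the price of separation is paid on very few problems. Which ones they are depends on $P$.

**Revisiting the Running Examples.** Each example has finitely many parameters: holding and backorder costs, a capacity, a risk aversion, a CVaR level. Let these range over compact intervals, with the CVaR level bounded away from zero. By part 2, one forecast matches an integrated method at all parameter values, up to a constant factor and an additive $O(\log n/n)$.

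We can also take $\mathcal S$ to be $n$ held-out outcomes. Then (2) is a weighted sample average approximation with nonnegative weights, just as for a forest. This adds $O(n^{-1/m})$ to the regret, or $O(\log n/n)$ if $m=1$. The rates in Theorem 1 are unchanged when $m\le d+2$, which includes all three examples.

### 3.4. A Polynomial-Time Variant

Algorithm 1 makes a number of test evaluations that is polynomial in $n$, $|\mathcal S|$ and $|\mathcal T|$. For a fixed number of parameters, this is polynomial in $n$. A net of all problems, however, is exponentially large. For smooth strongly convex costs we can avoid listing any problems, at a slower rate.

**Proposition 1.** *Fix $s$ and $m$. There is a separated method that runs in time polynomial in $n$ and $p$ and has the following property. Suppose $\theta$ is regular under $P$, each $c(\cdot\,;y)$ is $\mu$-strongly convex, $\nabla_zc$ is $L$-Lipschitz in $(z,y)$, and the vector $u^*$ is an $L$-Lipschitz function of at most $s$ covariates. Then*
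$$
\mathbb E\,\mathrm{Reg}_\theta(\hat q)\lesssim\big(\log(np)/n\big)^{2/(4+s+2m)} .
$$

## 4. The Lower Bound

**Theorem 3.** *Let $p\ge m+d$. For every separated method there are a distribution $P$ and a problem $\theta$, regular under $P$, such that $u^*=z^*$ is a coordinate selection and*
$$
\mathbb E\,\mathrm{Reg}_\theta(\hat q)\gtrsim n^{-2/(2+m+d)} .
$$
*The cost can be taken jointly convex, strongly convex in $z$, and with Lipschitz gradient.*

On these instances an integrated method has regret $O(\log p/n)$, by Theorem 1.

The proof combines two kinds of problems. The outcome $Y$ encodes $m$ of the covariates together with some coin flips. The biases of the coins are an unknown Lipschitz function of $m+d$ covariates.

Problems of the first kind have asymmetric quadratic costs. They force the forecast to reproduce the $m$ covariates. The problem of the second kind has a cost that cancels the unknown function, so its optimal policy is simple. A forecast that reproduces the covariates can serve this problem only if it also gets the biases right. Each problem is easy alone, but serving them together amounts to Lipschitz regression in $m+d$ dimensions.

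## 5. Forests

We now return to forests, and to the simplest problems a tree can solve. Let $\mathcal P_{\rm split}$ contain the regular pairs $(P,\theta)$ in which $X\in\{0,1\}^p$ and $z^*(x)$ depends on at most one covariate.

The first step of StochOptTree with the empirical oracle criterion (Kallus and Mao 2023) chooses
$$
\hat\jmath\in\arg\min_j\sum_{v\in\{0,1\}}\ \min_{z\in\mathcal Z}\sum_{i:X_{ij}=v}c(z;Y_i),
$$
and uses the inner minimizers as its two decisions. Call this policy $\hat\pi$.

A *separated forest* is a separated method whose forecast has the form (3), where each $q_j$ is constant on the cells of a partition into at most $n$ axis-aligned boxes. The number of trees, the splitting rule and the distributions stored in the leaves are all arbitrary.

**Theorem 4 (One Split against Separated Methods).** *Let $n$ be large enough and $p\ge\log^3n$.*

1. *On all of $\mathcal P_{\rm split}$, $\mathbb E\,\mathrm{Reg}_\theta(\hat\pi)\lesssim\log(np)/n$.*
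2. *Every separated method has expected regret $\gtrsim n^{-2/(2+m)}$ on some member of $\mathcal P_{\rm split}$.*
3. *Every separated forest has expected regret $\gtrsim(\log n)^{-16}$ on some member of $\mathcal P_{\rm split}\cap\mathcal P(\mathcal U_1)$.*

For $p$ polynomial in $n$, parts 1 and 2 show that one decision-aware split beats every separated method by a power of $n$, even when $m=d=1$. The split uses the cost only through its values at the observed outcomes.

Part 3 comes from the form (3) rather than from sampling error, and it holds even if $P$ is known. A tree consults only about $\log_2n$ covariates at a typical point. Without the cost it cannot know which ones matter, and averaging dilutes the trees that guess correctly. The instances in part 3 satisfy the conditions of Proposition 1, so a polynomial-time separated method achieves a polynomial rate on them.

## 6. Discussion

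### 6.1. Comparisons of Integrated and Separated Learning

Integrated methods for CSO include those of Donti et al. (2017), Elmachtoub and Grigas (2022), and Kallus and Mao (2023). Earlier theory mostly compares particular procedures.

For linear costs, Hu et al. (2022) show that plug-in regression can converge faster than integrated empirical risk minimization. For nonlinear costs and parametric models, Elmachtoub et al. (2023) show that estimating first is asymptotically better under correct specification, and that the ordering can reverse under misspecification. Hong et al. (2026) prove a lower bound of order $n^{-4/(p+4)}$ for a class of covariate-based weighting methods.

Theorem 3 applies to every way of producing a forecast, including methods that use the outcomes to select covariates. To our knowledge, Theorem 1 is the first result with matching bounds for separated methods in nonparametric nonlinear CSO.

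### 6.2. Omniprediction and Defensive Forecasting

The idea of one prediction that serves many losses is the *omnipredictor* of Gopalan et al. (2022a). Okoroafor et al. (2025) show that, for binary outcomes, omniprediction costs little more than minimizing one loss. Gibbs and Tibshirani (2025) build omnipredictors by combining predictors fitted to individual losses. Gopalan et al. (2024) treat real outcomes, and Lu et al. (2025) treat nonlinear losses of vector outcomes. Hu et al. (2026) give a sample bound of about $\varepsilon^{-(k+1)}$ for $k$ classes; see also arXiv:2612.32399. That literature measures excess loss against a comparator class, generally without curvature assumptions. We measure regret against the optimal policy under second-order conditions, and we allow a constant factor.

Several of our tools are known.

- Chernov and Vovk (2009) use defensive forecasting to obtain regret $\log N$ simultaneously for $N$ experts with their own mixable losses. This is the closest precedent for Theorem 2 on a finite list of problems.
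- Computing such forecasts through an inner learning loop is established practice; see Noarov et al. (2025) and the related method of Farina and Perdomo (2026).
- The maximum-volume simplex is the barycentric spanner of Awerbuch and Kleinberg (2008).
- The tests behind Proposition 1 are a form of low-degree multicalibration (Gopalan et al. 2022b).
- The asymmetric quadratic costs are the expectile losses of Newey and Powell (1987).

The new step in the upper bound is the passage from a finite list to all nonsmooth constrained problems, for exact minimizers in (2), at a cost linear in $\nu$. The lower bound shows that the resulting exponent cannot be improved.

### 6.3. Limits of Trees

O'Donnell and Servedio (2007) bound the total correlation of a small tree with its input coordinates, and part 3 of Theorem 4 uses a crude bound of this kind. Tan et al. (2022) show that single trees are inefficient for additive models. Our bound holds for any number of trees. It relies on the leaves holding probability distributions, which cannot be scaled up to compensate for averaging.

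## 7. Concluding Remarks

Under second-order conditions, the worst-case statistical value of knowing the optimization problem at training time is $n^{-2/(2+m+d)}$. This quantity is set by the size of the optimization problem rather than by the number of covariates. It is negligible when the optimal policy is complex, and it dominates when the optimal policy is simple. Within forests, knowing the cost can make the difference between a polynomial rate and a logarithmic one.

The results have limits. Our constants depend on $m$ and $d$, and the rate-optimal method for all problems takes exponential time. In the lower bounds, $Y$ given $X$ is discrete, and the price may be smaller if conditional densities are bounded. We also analyze only the first split of the greedy algorithm. Whether the exact price can be attained in polynomial time remains open.

## Appendix. Omitted Proofs

### A.1. Proofs for Section 3

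**Proof of Lemma 1.** We twice use the inequality $\log(1+w)\ge w-w^2$ for $|w|\le1/2$.

Fix $t$ and $x$, and write $V^j(y)=V_t(x,q_t^j(x),y)$. Define
$$
\Psi_j=\sum_{y\in\mathcal S}\prod_{i\le j}\Big(1+\frac{V^i(y)}{Bn}\Big).
$$
The ratio $\Psi_j/\Psi_{j-1}$ is the mean of $1+V^j/(Bn)$ under $q_t^j(x)$, which is at most $1$ by (4). Hence $\Psi_J\le|\mathcal S|$. For each $y$, this gives
$$
\sum_{j\le J}\frac{V^j(y)}{Bn}\le\log|\mathcal S|+\frac J{n^2}\le\frac{2J}{n^2},
\qquad\text{so}\qquad \frac1J\sum_{j\le J}V^j(y)\le\frac{2B}n .
$$

Now condition on the past and on $(X_t,Y_t)$, and average over $j_t$. The sum $\sum_\ell W_t(\ell)$ grows in expectation by a factor of at most $1+2\eta B/n\le1+1/n$. Therefore $\sum_\ell\mathbb E\,W_n(\ell)\le e|\mathcal T|$.

The function $q_t^{j_t}$ is independent of $(X_t,Y_t)$, so
$$
\mathbb E\log W_n(\ell)\ge\sum_{t=1}^n\mathbb E\big[(\eta\ell-\eta^2\ell^2)(X_t,q_t^{j_t}(X_t),\bar Y_t)\big]=a_\ell .
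$$
By Jensen's inequality, $e^{a_\ell}\le\mathbb E\,W_n(\ell)$. Summing over $\ell$ completes the proof. ∎

**Lemma 2.** *Let $\theta=(c,\mathcal Z)$ be within distance $\nu$ of $\theta_k$, and let Assumption 2 hold at $x$. Let $\hat z$ minimize $c(\cdot\,;q)$ over $\mathcal Z$, and put $\bar v_i=\mathrm{Proj}_{\mathcal Z}\,v_{k,i}(q)$. Then*
$$
r(\hat z,x)\lesssim\nu+\sum_{i=0}^dr(\bar v_i,x).
$$

*Proof.* Pick $z'\in\mathcal Z_k^\nu$ with $|z'-\hat z|\le2\nu$. Then
$$
c_k(z';q)\le c(\hat z;q)+(2L+1)\nu\le\min_{\mathcal Z_k}c_k(\cdot\,;q)+(3L+2)\nu,
$$
so $z'\in A_k(q)$.

Write $z'=\sum_i\lambda_iv_{k,i}(q)$ in barycentric coordinates, giving repeated vertices coefficient zero. For a vertex that is not a repeat, $|\lambda_i|$ is the factor by which the volume changes when $z'$ replaces that vertex. By maximality, $|\lambda_i|\le1$.

Let $\Delta_i=\bar v_i-z^*(x)$. Since $\sum_i\lambda_i=1$ and $|\bar v_i-v_{k,i}(q)|\le\nu$,
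$$
\hat z-z^*(x)=\sum_i\lambda_i\Delta_i+O(\nu).
$$
First-order optimality on the convex set $\mathcal Z$ gives $\langle g(x),\Delta_i\rangle\ge0$. Assumption 2 then yields
$$
r(\hat z,x)\le\sum_i\langle g(x),\Delta_i\rangle+2L(d+1)\sum_i|\Delta_i|^2+O(\nu).
$$
The same assumption gives $|\Delta_i|^2\le r(\bar v_i,x)/\mu$ and $\langle g(x),\Delta_i\rangle\le r(\bar v_i,x)+L|\Delta_i|^2$. ∎

**Proof of Theorem 2.** There are at most $(d+1)MN$ tests. Put
$$
t_k=\max_{\pi,i}a_{\ell_{k,\pi,i}}-\log\big(e(d+1)M\big).
$$
Lemma 1 gives $\sum_ke^{t_k}\le N$.

Fix $\theta$ and $k$ as in the statement, and fix $\pi\in\Pi_k$ and $i$. Let $\bar\pi=\mathrm{Proj}_{\mathcal Z}\,\pi(X)$ and $\bar v_i=\mathrm{Proj}_{\mathcal Z}\,v_{k,i}(\hat q(X))$. The test (5), evaluated at $(X,\hat q(X),\bar Y)$, can be written as
$$
\ell=c(\bar v_i;Y)-c(\bar\pi;Y)+\xi,\qquad |\xi|\lesssim\nu+|Y-\bar Y|\lesssim1 .
$$
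Given $X$ and $\hat q$, the cost difference has mean $r(\bar v_i,X)-r(\bar\pi,X)$. By quadratic growth, its square is at most
$$
L^2|\bar v_i-\bar\pi|^2\le\frac{2L^2}\mu\big(r(\bar v_i,X)+r(\bar\pi,X)\big).
$$
Since $\eta\le\mu/(8L^2)$, we get $\eta\ell^2\le\frac12\big(r(\bar v_i,X)+r(\bar\pi,X)\big)+O(|\xi|)$. Therefore
$$
\tfrac12\,\mathbb E\,r(\bar v_i,X)\le\tfrac32\,\mathbb E\,r(\bar\pi,X)+O(\mathbb E|\xi|)+\frac{t_k+\log(e(d+1)M)}{\eta n}.
$$

Moving between $\theta$ and $\theta_k$ changes both the cost of a projected decision and the optimal value by at most $(L+1)\nu$. Hence
$$
\big|\mathbb E\,r(\bar\pi,X)-\mathrm{Reg}_{\theta_k}(\pi)\big|\le2(L+1)\nu. \tag{6}
$$
Sum over $i$, apply Lemma 2, and minimize over $\pi$. ∎

**Lemma 3.** *For $\nu\in(0,1]$, the set of all problems has a $\nu$-net with $\log N\lesssim\nu^{-(m+d)/2}$.*

*Proof.* We use the theorem of Bronshtein (1976): the convex functions on $[0,1]^k$ that are $b$-Lipschitz and bounded by $b$ can be covered by $\exp(C_{k,b}\,\nu^{-k/2})$ balls of radius $\nu$ in the supremum norm.

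Apply it to $c+L(|z|^2+|y|^2)$ with $k=m+d$, and to $\mathrm{dist}(\cdot,\mathcal Z)$ with $k=d$. The supremum distance between two such distance functions is the Hausdorff distance between the sets. Cover at radius $\nu/2$ and choose one problem from each nonempty cell. ∎

**Proof of Corollary 2.** Let $\mathcal S$ be a grid of mesh $1/n$, and take $M=1$. For parts 1 and 2, let $\Pi_k$ contain the output of the integrated method on $\theta_k$. Part 1 uses the net of Lemma 3. Part 2 uses $\nu=1/n$ and a grid of $(O(n))^k$ parameter values. Part 3 uses the given problems and policies with $\nu=1/n$. At most $e^{-t}N$ of the numbers $t_k$ exceed $t$. ∎

**Held-out outcomes as scenarios.** Partition $[0,1]^m$ into $O(h^{-m})$ cells of diameter at most $h$. A cell of probability $w$ contains $Y$ but none of $n$ held-out outcomes with probability $w(1-w)^n\le1/n$. So $\mathbb P(|Y-\bar Y|>h)\lesssim\min\{1,h^{-m}/n\}$. Integrating over $h\le\sqrt m$ gives the bounds stated in Section 3.3.

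**Proof of Proposition 1.** Put $\varepsilon=(\log(np)/n)^{1/(4+s+2m)}$. We may assume $\varepsilon\le1$, since regret is bounded. Let $\mathcal S$ be a grid of mesh $\varepsilon$. For each set of at most $s$ covariates, partition $[0,1]^p$ into $O(\varepsilon^{-s})$ cells with sides at most $\varepsilon$ in those covariates. For every cell $R$ of every partition, and all $y',y''\in\mathcal S$, define
$$
h_{R,y',y''}(x,q,y)=\mathbf 1\{x\in R\}\,q(y')\big(\mathbf 1\{y=y''\}-q(y'')\big).
$$
Run Algorithm 1 on the tests $\pm\varepsilon^2h_{R,y',y''}$, with $B=1$ and $\eta=1/2$. There are polynomially many tests, so the running time is polynomial.

Lemma 1 gives $|\mathbb Eh|\lesssim\varepsilon^2\,\mathbb Eh^2+\log(np)/(\varepsilon^2n)$ for each $h$. Now keep only the partition for the covariates on which $u^*$ depends. Over its cells and all $y',y''$, we have $\sum h^2\le2$ pointwise. Hence
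$$
\sum|\mathbb Eh|\lesssim\varepsilon^2+\varepsilon^{-s-2m}\,\frac{\log(np)}{\varepsilon^2n}\lesssim\varepsilon^2. \tag{7}
$$

Both $z^*=\mathrm{Proj}_{\mathcal Z}u^*$ and $g=z^*-u^*$ vary by $O(\varepsilon)$ on a cell. In each cell of positive probability, fix a point $x_R$ at which the assumptions hold, and set $\gamma_R(y)=\nabla_zc(z^*(x_R);y)-g(x_R)$. This function is bounded, and $|\mathbb E[\gamma_R(\bar Y)\mid X=x]|\lesssim\varepsilon$ for almost every $x\in R$.

Let $v=\int\gamma_R\,d\hat q(X)$, where $R$ is the cell containing $X$. Then
$$
\mathbb E\langle v,\gamma_R(\bar Y)-v\rangle=\sum_{R,y',y''}\langle\gamma_R(y'),\gamma_R(y'')\rangle\,\mathbb Eh_{R,y',y''}=O(\varepsilon^2)
$$
by (7). So $\mathbb E|v|^2\lesssim\varepsilon\,\mathbb E|v|+\varepsilon^2$, which gives $\mathbb E|v|^2\lesssim\varepsilon^2$.

The forecast objective is $\mu$-strongly convex, and its gradient at $z^*(X)$ is $g(X)+v+O(\varepsilon)$. Its value at $\hat z(X)$ is no larger than at $z^*(X)$. With $\Delta=\hat z(X)-z^*(X)$, this implies
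$$
\langle g(X),\Delta\rangle+\tfrac\mu2|\Delta|^2\le\big(|v|+O(\varepsilon)\big)|\Delta| .
$$
Both terms on the left are nonnegative, so each is $O(|v|^2+\varepsilon^2)$. By Assumption 2, so is $r(\hat z(X),X)$. ∎

### A.2. Proofs for Section 4

We first record a standard form of Assouad's lemma (see Tsybakov 2009).

**Lemma 4.** *Fix the law of $X$. Let $\Delta_1,\dots,\Delta_K$ be vector-valued functions with disjoint supports and $\mathbb E|\Delta_k(X)|^2=\delta^2/K$. For $\sigma\in\{\pm1\}^K$, suppose $\psi_\sigma=\psi_0+\sum_k\sigma_k\Delta_k$ has all coordinates in $[1/4,3/4]$. Given $X$, let $\beta$ have independent Bernoulli coordinates with mean $\psi_\sigma(X)$. If $n\delta^2/K\le1/50$, then every estimator based on $n$ draws of $(X,\beta)$ satisfies*
$$
2^{-K}\sum_\sigma\mathbb E_\sigma|\hat\psi(X)-\psi_\sigma(X)|^2\ge\delta^2/2 .
$$

*Proof.* For $a,b\in[1/4,3/4]$, the Kullback–Leibler divergence between Bernoulli laws with these means is at most $\frac{16}3(a-b)^2$. Flipping $\sigma_k$ therefore changes the law of the sample by divergence at most $\frac{64}3n\delta^2/K\le\frac12$. By Pinsker's inequality, the total variation distance is at most $\frac12$.

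For any $\hat\psi$, the two integrated squared errors on the support of $\Delta_k$ sum to at least $2\delta^2/K$. So their expectations under the two laws sum to at least $\delta^2/K$. Average over $\sigma$ and sum over $k$. ∎

For a problem $\theta$ with differentiable cost and a forecast $q$, write
$$
G_\theta(x)=\int\nabla_zc(z^*(x);y)\,dq(x)(y).
$$

**Lemma 5.** *Let $\mathcal Z=[0,1]^d$. Suppose each $c(\cdot\,;y)$ is $\frac12$-strongly convex with $2$-Lipschitz gradient, and $z^*(X)\in[1/3,2/3]^d$. Then $\mathbb E|G_\theta(X)|^2\lesssim\mathrm{Reg}_\theta(q)$.*

*Proof.* If $\hat z(x)$ is interior, the gradient of the forecast objective vanishes there, so $|G_\theta(x)|\le2|\hat z(x)-z^*(x)|$. Otherwise $|\hat z(x)-z^*(x)|\ge1/3$, while $|G_\theta(x)|\le L$. In both cases $r(\hat z(x),x)\ge\frac14|\hat z(x)-z^*(x)|^2$. ∎

**An encoding.** For $U\in[1/3,2/3]^m$ and $\beta\in\{0,1\}^d$, set
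$$
Y=2^{-d}\Big(U+e_1\sum_{l=1}^d2^{l-1}\beta_l\Big)\in[0,1]^m, \tag{8}
$$
where $e_1$ is the first basis vector. Different values of $\beta$ place $Y$ in disjoint closed cubes. We can therefore fix smooth maps $\mathsf u$ and $\mathsf b$ on $\mathbb R^m$, depending only on $(m,d)$, with $\mathsf u(Y)=U$ and $\mathsf b(Y)=\beta$.

**Proof of Theorem 3.** *The distributions.* Choose $\varepsilon\asymp n^{-1/(2+m+d)}$ with $1/(3\varepsilon)$ an integer. Divide $[1/3,2/3]^{m+d}$ into $K=(3\varepsilon)^{-(m+d)}$ cubes of side $\varepsilon$, with centers $w_k$. Fix a nonzero smooth function $\phi$ supported in $(-1/2,1/2)^{m+d}$, and define
$$
H_\sigma(u,z)=a\varepsilon^2\sum_{k=1}^K\sigma_k\,\phi\big(((u,z)-w_k)/\varepsilon\big),\qquad\sigma\in\{\pm1\}^K .
$$
For a small constant $a$, we have $|\nabla H_\sigma|\le1/12$ and $\|\nabla^2H_\sigma\|\le1/2$ everywhere.

Let $(U,V)$ be uniform on $[1/3,2/3]^{m+d}$, and let $X=(U,V,0,\dots,0)$. Given $X$, let $\beta$ have independent Bernoulli coordinates with mean
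$$
\psi_\sigma(X)=V+\nabla_zH_\sigma(U,V)\in[1/4,3/4]^d .
$$
Define $Y$ by (8), and call the resulting law $P_\sigma$.

*The problems.* Take $\mathcal Z=[0,1]^d$ and $\rho_\pm(t)=t^2/2\pm t|t|/4$. Consider the $2m+1$ costs
$$
c_\sigma(z;y)=\tfrac12|z|^2+H_\sigma(\mathsf u(y),z)-\langle\mathsf b(y),z\rangle,\qquad
c_{j,\pm}(z;y)=\sum_{l=1}^d\rho_\pm(z_l-\mathsf u_j(y)),\quad j\le m .
$$
Each is $\frac12$-strongly convex in $z$, with $\frac32$-Lipschitz gradient in $z$. Each also has a Lipschitz gradient in $(z,y)$, with bounds depending only on $(m,d)$. Adding a large multiple of $|y|^2$ makes them jointly convex and changes no decision or regret.

Under $P_\sigma$, the conditional gradient of $c_\sigma$ vanishes at $z=V$. That of $c_{j,\pm}$ vanishes at $z=(U_j,\dots,U_j)$. So all these problems are regular, and $u^*=z^*$ is a coordinate selection in each.

*The reduction.* Let $\hat q$ be any separated forecast, and put $\hat\psi(x)=\int\mathsf b\,d\hat q(x)$. This estimator uses only the data. Since $\rho_\pm'(t)=t\pm|t|/2$, the first coordinate of $G_{j,+}(X)-G_{j,-}(X)$ equals
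$$
\int|U_j-\mathsf u_j(y)|\,d\hat q(X)(y).
$$
Also,
$$
G_\sigma(X)=\psi_\sigma(X)-\hat\psi(X)+\int\big[\nabla_zH_\sigma(\mathsf u(y),V)-\nabla_zH_\sigma(U,V)\big]\,d\hat q(X)(y).
$$
Since $\nabla_zH_\sigma$ is $\frac12$-Lipschitz,
$$
|\hat\psi(X)-\psi_\sigma(X)|\le|G_\sigma(X)|+\tfrac12\sum_{j,\pm}|G_{j,\pm}(X)| .
$$
By Lemma 5, $\mathbb E_\sigma|\hat\psi(X)-\psi_\sigma(X)|^2$ is at most a constant times the largest expected regret among the $2m+1$ problems.

Lemma 4 applies with $\delta$ equal to a constant times $a\varepsilon$. Its condition holds for small $a$, because $n\varepsilon^{2+m+d}\asymp1$. Hence for some $\sigma$, one of these problems has expected regret $\gtrsim\varepsilon^2\asymp n^{-2/(2+m+d)}$. ∎

### A.3. Proofs for Section 2

**Proof of Theorem 1.** A separated method followed by (2) is an integrated method, so $\mathrm{Sep}_n\ge\mathrm{Int}_n$. With Theorem 3, this proves the lower bound.

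For the upper bound, take $\nu=n^{-2/(2+m+d)}$, the net of Lemma 3, and a scenario grid of mesh $1/n$. Let $\Pi_k$ contain the policies $\mathrm{Proj}_{\mathcal Z_k}\circ u$, where $u$ ranges over a smallest $\varepsilon$-net of $\mathcal U$.

Given $(P,\theta)\in\mathcal P(\mathcal U)$, choose $\theta_k$ within $\nu$ of $\theta$, and choose $u$ within $\varepsilon$ of $u^*$. Fix $x$ and drop it from the notation. Put $\pi=\mathrm{Proj}_{\mathcal Z_k}u$, $\bar\pi=\mathrm{Proj}_{\mathcal Z}\pi$ and $\Delta=\bar\pi-z^*$. The two feasible sets are within $\nu$ of each other, so
$$
\tfrac12|\bar\pi-u|^2\le\tfrac12|z^*-u|^2+O(\nu).
$$
Expanding, and using $z^*-u=g+(u^*-u)$, gives
$$
\langle g,\Delta\rangle+\tfrac12|\Delta|^2\le\varepsilon|\Delta|+O(\nu).
$$
Both terms on the left are nonnegative, so each is $O(\varepsilon^2+\nu)$. Assumption 2 and (6) then give $\mathrm{Reg}_{\theta_k}(\pi)\lesssim\varepsilon^2+\nu$.

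Theorem 2 now bounds the expected regret by a constant times
$$
\varepsilon^2+\nu+\frac{1+\log N(\mathcal U,\varepsilon)+\nu^{-(m+d)/2}}n .
$$
Since $\nu^{-(m+d)/2}/n=\nu$, this proves the bound on $\mathrm{Sep}_n$. An integrated method can run the same construction with $N=1$, $\theta_1=\theta$ and $\nu=1/n$, which proves the bound on $\mathrm{Int}_n$. ∎

**Proof of Corollary 1.** Uniformly bounded $L$-Lipschitz functions on $[0,1]^s$ have $\varepsilon$-entropy $O(\varepsilon^{-s})$ in the supremum norm (Kolmogorov and Tikhomirov 1961). So $\log N(\mathcal U_s,\varepsilon)\lesssim\varepsilon^{-s}+\log p$. Since $\log p/n\le n^{-2/3}$, we get $e_n(\mathcal U_s)\lesssim n^{-2/(2+s)}$.

It remains to bound $\mathrm{Int}_n$ from below. Let the first $s$ covariates be uniform, and divide $[0,1]^s$ into cubes of side $\varepsilon\asymp n^{-1/(2+s)}$ with centers $w_k$. Let $Y=\beta e_1$, where $\beta$ is Bernoulli with mean
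$$
\psi_\sigma(x)=\tfrac12+a\varepsilon\sum_k\sigma_k\,\phi\big((x_{1:s}-w_k)/\varepsilon\big)
$$
for a nonzero smooth $\phi$ supported in $(-1/2,1/2)^s$. Take $\mathcal Z=[0,1]^d$ and the fixed cost $c(z;y)=\frac12\sum_l(z_l-y_1)^2$.

For small $a$ these pairs lie in $\mathcal P(\mathcal U_s)$. The regret of $\hat\pi$ is at least $\frac12\mathbb E(\hat\pi_1(X)-\psi_\sigma(X))^2$. Lemma 4 gives $\mathrm{Int}_n\gtrsim\varepsilon^2$, and Theorem 1 completes the proof. ∎

### A.4. Proofs for Section 5

**Proof of Theorem 4, part 1.** Let $\Pi$ contain the one-split policies with values in a $1/n$-net of $\mathcal Z$, so that $\log|\Pi|\lesssim\log(np)$. For a policy $\pi$, put $\ell_\pi=c(\pi(X);Y)-c(z^*(X);Y)$. Then $|\ell_\pi|\le L\sqrt d$ and $\mathbb E\ell_\pi^2\le(L^2/\mu)\mathrm{Reg}_\theta(\pi)$.

For a small constant $\eta$, the inequality $e^{-w}\le1-w+w^2$ for $|w|\le1$ gives $\mathbb Ee^{-\eta\ell_\pi}\le e^{-\eta\,\mathrm{Reg}_\theta(\pi)/2}$. By independence and Jensen's inequality,
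$$
\mathbb E\max_{\pi\in\Pi}\Big\{\frac n2\mathrm{Reg}_\theta(\pi)-\sum_{i=1}^n\ell_\pi(X_i,Y_i)\Big\}\le\frac{\log|\Pi|}\eta .
$$
The policy $\hat\pi$ minimizes the empirical cost over all one-split policies, which include $z^*$. So $\sum_i\ell_{\hat\pi}(X_i,Y_i)\le0$. Rounding $\hat\pi$ to $\Pi$ changes this sum by at most $L$ and the regret by at most $L/n$. The claim follows. ∎

**Proof of Theorem 4, part 2.** *The distributions.* Choose $\varepsilon\asymp n^{-1/(2+m)}$ with $1/(3\varepsilon)$ an integer. Divide $[1/3,2/3]^m$ into $K=(3\varepsilon)^{-m}\le n$ cubes with centers $u_k$.

Let $p_0=\lceil17\log n\rceil$. There are codewords $\chi^1,\dots,\chi^K\in\{\pm1\}^{p_0}$ with $\langle\chi^k,\chi^{k'}\rangle\le p_0/2$ for $k\ne k'$. Indeed, by Hoeffding's inequality a random choice fails with probability at most $K^2e^{-p_0/8}<1$.

Draw $k$ uniformly. Let $X$ be $(\chi^k+\mathbf 1)/2$ padded with zeros, and let $U=u_k$. Let $\beta$ have independent Bernoulli coordinates with mean $\frac12\mathbf 1+a\varepsilon\sigma_ke_1$, and define $Y$ by (8).

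*The problems.* Fix a smooth $\phi_1:\mathbb R^m\to[0,1]$ supported in $(-1/2,1/2)^m$ with $\phi_1(0)=1$. Fix a smooth compactly supported $\phi_2$ with $\phi_2(t)=t$ on $[-1,1]$. For $\tau\in\{\pm1\}^K$, define
$$
H_\tau(u,z)=a\varepsilon^2\,\phi_2\Big(\frac{z_1-1/2}\varepsilon\Big)\sum_{k'}\tau_{k'}\,\phi_1\Big(\frac{u-u_{k'}}\varepsilon\Big).
$$
Let $\tau^j=(\chi^1_j,\dots,\chi^K_j)$. On $\mathcal Z=[0,1]^d$, consider
$$
c_\sigma=\tfrac12|z|^2+H_\sigma(\mathsf u(y),z)-\langle\mathsf b(y),z\rangle,\qquad
c_j=\tfrac12\big|z-\tfrac12\mathbf 1\big|^2+H_{\tau^j}(\mathsf u(y),z),\quad j\le p_0 .
$$
For small $a$, these problems are regular and satisfy the conditions of Lemma 5. The optimal policy for $c_\sigma$ is the constant $\frac12\mathbf 1$. For $c_j$ it is $\frac12\mathbf 1-a\varepsilon\chi_j^ke_1$, a function of $X_j$. So all of them lie in $\mathcal P_{\rm split}$.

*The reduction.* At the $k$th codeword, put $\omega_{k'}=\int\phi_1\big((\mathsf u(y)-u_{k'})/\varepsilon\big)\,d\hat q(X)(y)$. These numbers are nonnegative and sum to at most $1$. The first coordinate of $G_j$ is $a\varepsilon\big(\sum_{k'}\omega_{k'}\chi_j^{k'}-\chi_j^k\big)$. Multiplying by $-\chi_j^k$ and averaging over $j$ gives
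$$
\frac1{p_0}\sum_j|G_j|\ge a\varepsilon\Big(1-\omega_k-\frac12\sum_{k'\ne k}\omega_{k'}\Big)\ge\frac{a\varepsilon(1-\omega_k)}2 .
$$
With $\hat\psi=\int\mathsf b\,d\hat q(X)$, we have
$$
G_\sigma=\tfrac12\mathbf 1+a\varepsilon\,e_1\sum_{k'}\omega_{k'}\sigma_{k'}-\hat\psi,\qquad\Big|\sum_{k'}\omega_{k'}\sigma_{k'}-\sigma_k\Big|\le2(1-\omega_k).
$$
Hence
$$
\big|\hat\psi-\tfrac12\mathbf 1-a\varepsilon\sigma_ke_1\big|\le|G_\sigma|+\frac4{p_0}\sum_j|G_j| .
$$
Square this, and apply Jensen's inequality and Lemma 5. The risk of $\hat\psi$ is then at most a constant times the largest expected regret among these problems. Lemma 4 applies with $\delta=a\varepsilon$ for small $a$, so for some $\sigma$ that regret is $\gtrsim\varepsilon^2\asymp n^{-2/(2+m)}$. ∎

**Proof of Theorem 4, part 3.** *The distribution.* Set $k=\lceil\log^3n\rceil$ and $a=(2k\log(8k^2))^{-1/2}$. Let $\gamma_j(t)=\cos(2\pi jt)$ for $j=1,\dots,k$, and let $\mathcal G=\{l/(4k):0\le l<4k\}$. Over $\mathcal G$, each $\gamma_j$ averages to zero, and $\gamma_j\gamma_{j'}$ averages to $\frac12\mathbf 1\{j=j'\}$.

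Call $\xi\in\{\pm1\}^k$ *good* if $a|\sum_j\xi_j\gamma_j(t)|\le1$ for all $t\in\mathcal G$. By Hoeffding's inequality, the fraction of sign vectors that are not good is at most $8k\,e^{-1/(2ka^2)}=1/k$.

Draw $\xi$ uniformly from the good vectors, and let $X$ be $(\xi+\mathbf 1)/2$ padded with zeros. Let $Y=Y_1e_1$, where
$$
\mathbb P(Y_1=t\mid\xi)=\frac1{4k}\Big(1+a\sum_j\xi_j\gamma_j(t)\Big),\qquad t\in\mathcal G .
$$
Then $\mathbb E[\gamma_j(Y_1)\mid\xi]=a\xi_j/2$.

*The problems.* On $\mathcal Z=[0,1]^d$, let
$$
c_j(z;y)=\frac12\sum_{l=1}^d\Big(z_l-\frac12-\frac{\gamma_j(y_1)}{4k^2}\Big)^2,\qquad j\le k .
$$
These costs have uniformly bounded derivatives up to order two. Their optimal policies are interior and affine in $X_j$, so they lie in $\mathcal P_{\rm split}\cap\mathcal P(\mathcal U_1)$. For a forecast $q$, write $\hat\gamma_j=\int\gamma_j(y_1)\,dq(X)(y)$. Then
$$
\mathrm{Reg}_{c_j}(q)=\frac d{32k^4}\,\mathbb E\big(\hat\gamma_j-a\xi_j/2\big)^2. \tag{9}
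$$

*The limit of a forest.* Let $S=\sum_j\xi_j\hat\gamma_j$, so that $|S|\le k$. First consider a single tree, with $\xi$ uniform on all of $\{\pm1\}^k$. Each leaf that meets the cube does so in a subcube with some number $h$ of fixed coordinates, and has probability $2^{-h}$. On that leaf every $\hat\gamma_j$ is a constant in $[-1,1]$, and the free coordinates have mean zero. So the conditional mean of $S$ is at most $h$.

The mean of $h$ is the entropy of the leaf in bits, which is at most $\log_2n$. Thus $\mathbb ES\le\log_2n$ for a tree, and by linearity the same holds for a forest. Restricting $\xi$ to the good vectors changes its law by at most $1/k$ in total variation, and so changes $\mathbb ES$ by at most $2$.

Under our distribution, every forest therefore satisfies
$$
\frac1k\sum_j\mathbb E\big|\hat\gamma_j-a\xi_j/2\big|\ge\frac a2-\frac{\mathbb ES}k\ge\frac a2-\frac{\log_2n+2}k\ge\frac a4
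$$
for large $n$, because $ak/\log n\to\infty$. By (9) and Jensen's inequality, its average regret over the $k$ problems is
$$
\gtrsim\frac{a^2}{k^4}\asymp\frac1{k^5\log k}\gtrsim(\log n)^{-16}.
$$
The law of a separated forest does not depend on $j$, so one of these problems has at least this expected regret. ∎
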